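\documentclass[11pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newcommand{\A}{\mathcal A}
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\II}{\mathbb I}
\newcommand{\XX}{\mathbb X}
\newcommand{\YY}{\mathbb Y}
\newcommand{\UU}{\mathbb U}
\newcommand{\VV}{\mathbb V}
\newcommand{\fif}{\varphi}
\newcommand{\fK}{\mathit f\mathcal K}
\newcommand{\fP}{\mathit f\mathrm{Pois}}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[A short proof of the free--Kummer characterization]{A SHORT PROOF OF THE REGRESSION CHARACTERIZATION OF FREE--KUMMER AND FREE--POISSON LAWS}
\author{Claude}
\date{Autonomous unpublished manuscript}

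\begin{abstract}
Piliszek showed that two constant regressions, of orders $1$ and $-1$, force a pair of bounded, positive, non-degenerate free random variables to be free--Kummer and free--Poisson. We give a short elementary proof. Freeness is used once, in the moment--cumulant formula. The free--Poisson law then comes from subtracting two equations, and the free--Kummer law from a change of measure that turns it into Wigner's semicircle.
\end{abstract}

\maketitle

\section{Introduction}

Several characterizations of classical laws by independence remain true, with other laws, when independence is replaced by freeness. Regression forms of the Lukacs theorem, \cite{BB06}, and of the Matsumoto--Yor property, \cite{Szp17}, are examples. This note is about the example built on the Kummer and Gamma laws, whose densities on $(0,\infty)$ are proportional to
$$x^{a-1}(1+x)^{-b}e^{-cx}\qquad\text{and}\qquad y^{b-1}e^{-cy},\qquad a,b,c>0.$$
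Hamza and Vallois, \cite{HV16}, found that for independent $X$ and $Y$ with these densities the variables
$$U=\frac{Y}{1+X}\qquad\text{and}\qquad V=X(1+U)$$
are again independent. This is known as the {\bf HV property}. Piliszek and Weso{\l}owski, \cite{PW18}, proved that constancy of $\mathbb E(V|U)$ and $\mathbb E(V^{-1}|U)$ already characterizes the two laws.

The free counterpart of the last result, for bounded variables, is the main theorem of \cite{Pil19}. We know of two proofs.
\begin{itemize}
\item Piliszek, \cite[Thm.~5.2]{Pil19}, finds the law of $\YY$ from five equations for generating functions, and the law of $\UU$ by locating the roots of a quartic. She then recovers $\XX$ from the $S$--transform and the free HV property. The proof of that property rests on Kummer random matrices, potential theory and large deviations.
\item \'Swieca, \cite[Thm.~1.3]{Sw24}, also treats regressions of orders $(1,2)$ and $(-1,-2)$. In the spirit of \cite{EFS17,SW20}, he works with Biane's subordination theorem, \cite{Bi98}, and the $S$--transform, and with Boolean cumulants for expressions containing two resolvents. He recognizes the free--Kummer law by a quadratic equation: the Cauchy transform computed in \cite{Pil19} solves it, and an analytic argument excludes every other law, \cite[Rem.~3.1, Prop.~5.5]{Sw24}.
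\end{itemize}

The proof given here needs no subordination theorem, no $S$--transform and no random matrices. Nor does it need the Cauchy transform of the free--Kummer law. One cumulant expansion turns the two regressions into two scalar equations with a common term. Their difference gives the free cumulants of $\YY$, and either of them then gives a quadratic equation for the Cauchy transform of the law $\mu$ of $\XX$. We do not solve this equation. We show that, for a suitable $\rho>1$, it says that
$$\frac{x(1+x)}{x+\rho}\,\mu(dx)$$
is a multiple of a semicircle law. The density of $\mu$ and the equations for the ends of its support can be read off from this, with no choice of a complex square root and no Stieltjes inversion.

Section~\ref{sec2} lists the textbook facts that we use. The reduction to the semicircle is stated in Section~\ref{sec3}, the consequence of freeness in Section~\ref{sec4}, and the characterization (Thm.~\ref{main}) in Section~\ref{sec5}. The proofs follow the concluding remarks.

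\section{Preliminaries}\label{sec2}

Everything in this section is standard, see \cite{NS06}. A $W^\star$--probability space $(\A,\fif)$ consists of a von Neumann algebra with unit $\II$ and a faithful normal tracial state. The distribution of a self-adjoint element of $\A$ has its spectrum as support. As in \cite{Pil19}, such an element is called \emph{positive} if this support lies in $(0,\infty)$, so positive elements are invertible. It is \emph{non-negative} if the support lies in $[0,\infty)$, and \emph{non-degenerate} if its variance is not zero.

\subsection{Free cumulants}
Let $\kappa_k$ denote the free cumulants. Grouping non-crossing partitions by the block of the first element gives the moment--cumulant formula in the form (cf.\ \cite{BLS96})
\begin{equation}\label{block}
\fif(a_1\cdots a_n)=\sum_{k=1}^n\ \sum_{1=j_1<\dots<j_k\le n}\kappa_k(a_{j_1},\dots,a_{j_k})\prod_{l=1}^k\fif(a_{j_l+1}\cdots a_{j_{l+1}-1}),
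\end{equation}
where $j_{k+1}=n+1$ and an empty word equals $\II$. A cumulant with entries in two free subalgebras vanishes if both subalgebras occur.

For self-adjoint $\YY$ the numbers $\kappa_k(\YY)=\kappa_k(\YY,\dots,\YY)$ determine its distribution, and the first two are the mean and the variance. They grow at most exponentially, so
$$r_\YY(y)=\sum_{k\ge1}\kappa_k(\YY)\,y^{k-1}$$
converges near $0$. The free--Poisson law $\fP(\theta,\lambda)$, with jump size $\theta>0$ and rate $\lambda>0$, is the law with cumulants $\lambda\theta^k$.

\subsection{Cauchy transform and the semicircle}
Let $\nu$ be a compactly supported positive measure on $\R$ with total mass $s\in(0,\infty)$. Its Cauchy transform $G_\nu(w)=\int(w-x)^{-1}\nu(dx)$ is analytic on the connected set $\CC\setminus\supp\nu$, and $wG_\nu(w)\to s$ as $w\to\infty$. For $m\in\R$,
\begin{equation}\label{wigner}
G_\nu(w)^2-(w-m)G_\nu(w)+s\equiv0\quad\Longrightarrow\quad \nu(dx)=\frac1{2\pi}\sqrt{\bigl(4s-(x-m)^2\bigr)_+}\;dx .
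\end{equation}
Indeed, for the moments $c_n=\int(x-m)^n\nu(dx)$ the equation is the Catalan recursion $c_0=s$, $c_1=0$, $c_{n+2}=\sum_{i=0}^nc_ic_{n-i}$. So $\nu/s$ is the semicircle law with mean $m$ and variance $s$.

\section{Free--Kummer distribution as a reweighted semicircle}\label{sec3}

Throughout this section $\alpha>1$ and $\beta,\gamma>0$. No other parameters occur in the characterization.

\begin{definition}[\cite{Pil19}]
The free--Kummer law $\fK(\alpha,\beta,\gamma)$ has the density
\begin{equation}\label{density}
\frac1{2\pi}\sqrt{(x-x_1)(x_2-x)}\left(\frac{\alpha-1}{p\,x}-\frac{\beta}{q\,(1+x)}\right),\qquad x_1<x<x_2,
\end{equation}
where $p=\sqrt{x_1x_2}$, $q=\sqrt{(1+x_1)(1+x_2)}$, and $0<x_1<x_2$ satisfy
\begin{equation}\label{ends}
\frac{\alpha-1}{p}-\frac\beta q=\gamma,\qquad \gamma\,\frac{x_1+x_2}{2}=\alpha+1-\beta+\frac\beta q .
\end{equation}
\end{definition}

The next lemma only confirms that the definition is unambiguous.

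\begin{lemma}\label{unique}
System \eqref{ends} has at most one solution with $0<x_1<x_2$.
\end{lemma}

We do not need to know in advance that a solution exists, because the proof of the following statement produces one.

\begin{proposition}\label{kummer}
Let $\mu$ be a probability measure with compact support in $(0,\infty)$, and put
$$P(w)=\gamma w(1+w)+\beta w-(\alpha-1)(1+w).$$
Suppose that for some $\delta\in\R$ the function $G=G_\mu$ satisfies
\begin{equation}\label{quad}
w(1+w)\,G(w)^2-P(w)\,G(w)+\gamma w+\delta=0
\end{equation}
on a non-empty open subinterval of $(-\infty,0)$. Then $\mu=\fK(\alpha,\beta,\gamma)$.
\end{proposition}

The statement is due to \'Swieca, \cite[Prop.~5.5]{Sw24}, who allows all $\alpha>0$. The point $-\rho$ in our proof is the double root of the discriminant found in \cite{Pil19}. We locate it by a change of sign and claim no priority for this step, since the graphical reasoning of \cite{Pil19} is already replaced by an analytic one in \cite{Sw24}. Our purpose is to use this point for a change of measure.

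\section{A resolvent identity for free variables}\label{sec4}

Let $\XX,\YY\in\A$ be free and non-negative. Put $T=\II+\XX$ and $\UU=T^{-1/2}\,\YY\,T^{-1/2}$. For small $t>0$ define the operators
$$Q=(T-t\YY)^{-1},\qquad \Psi=t\UU(\II-t\UU)^{-1}$$
and the real numbers
\begin{equation}\label{scalars}
g=t\fif(Q),\qquad r=r_\YY(g),\qquad w=tr-1 .
\end{equation}
Since $w\to-1$ as $t\to0$, the operator $\XX-w$ is invertible for small $t$.

\begin{lemma}\label{resolvent}
For all sufficiently small $t>0$ and every $B$ in the unital $C^\star$--algebra generated by $\XX$,
$$\fif(\Psi B)=tr\,\fif(QB)=(1+w)\,\fif\bigl((\XX-w)^{-1}B\bigr).$$
\end{lemma}

This is a local form of Biane's subordination, \cite{Bi98}, with the subordination function written in terms of $r_\YY$. We prove it by the expansion that is applied in \cite{Pil19} to three particular series. Doing it once, for an arbitrary $B$, lets us take for $B$ a resolvent of $\XX$, and so reach the law of $\XX$ without finding that of $\UU$.

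\section{Regression characterization of the two laws}\label{sec5}

\subsection{Conditional expectation}
We write $\fif(\,\cdot\,|\,\UU)$ for the $\fif$-preserving conditional expectation onto the von Neumann algebra $W^\star(\UU)$ generated by $\II$ and $\UU$. For $Z\in\A$ and a scalar $c$, the condition $\fif(Z\,|\,\UU)=c\,\II$ means that
\begin{equation}\label{cond}
\fif(ZC)=c\,\fif(C)\qquad\text{for all } C\in W^\star(\UU).
\end{equation}

\subsection{The theorem}

\begin{theorem}[Piliszek]\label{main}
Let $\XX$ and $\YY$ be free self-adjoint elements of a $W^\star$--probability space $(\A,\fif)$, with $\XX$ positive and $\YY$ non-negative and non-degenerate. Put
$$\UU=(\II+\XX)^{-1/2}\,\YY\,(\II+\XX)^{-1/2},\qquad \VV=(\II+\UU)^{1/2}\,\XX\,(\II+\UU)^{1/2}.$$
Suppose that, for some constants $\bar\alpha,\bar\beta>0$,
$$\fif(\VV\,|\,\UU)=\bar\alpha\,\II\qquad\text{and}\qquad\fif(\VV^{-1}\,|\,\UU)=\bar\beta\,\II .$$
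Then $\bar\alpha\bar\beta>1$ and, with $a=\fif(\YY)>0$ and $\gamma=\bar\beta/(\bar\alpha\bar\beta-1)$,
$$\XX\sim\fK(\bar\alpha\gamma,\,a\gamma,\,\gamma),\qquad \YY\sim\fP(1/\gamma,\,a\gamma).$$
\end{theorem}

In \cite[Thm.~5.2]{Pil19} it is also assumed that $\YY$ is positive and that $\XX$ is non-degenerate. The proof below uses neither assumption.

\section{Concluding remarks}

Freeness enters the argument only through Lemma~\ref{resolvent}. The regressions lead to equation \eqref{quad} with a constant $\delta$ that involves the unknown mean of $\UU$. This constant never has to be computed, because it plays no part in the passage to the semicircle.

The free HV property itself, \cite[Thm.~4.1]{Pil19}, is neither used nor reproved here. We also do not treat the regressions of orders $(1,2)$ and $(-1,-2)$ from \cite{Sw24}, or unbounded variables.

\section{Proofs of Sec.~\ref{sec3}}

\subsection{Proof of Lemma \ref{unique}}
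\begin{proof}
The first equation in \eqref{ends} says that $p/q=(\alpha-1)/(\gamma q+\beta)$. As $x_1+x_2=q^2-p^2-1$, the second one prescribes the value of
$$\frac{\gamma q^2}{2}\left(1-\frac{(\alpha-1)^2}{(\gamma q+\beta)^2}\right)-\frac\beta q .$$
The bracket is positive because $p<q$. On the half-line of those $q>0$ for which it is positive, the whole expression is strictly increasing. So $q$ is determined, hence $p$, and hence the sum and the product of $x_1$ and $x_2$.
\end{proof}

\subsection{Proof of Proposition \ref{kummer}}
\begin{proof}
By the identity theorem, \eqref{quad} holds on $\CC\setminus\supp\mu$. Completing the square, we see that
$$H(w):=P(w)-2w(1+w)G(w)$$
has a polynomial square, namely $P(w)^2-4w(1+w)(\gamma w+\delta)$. Since $w(1+w)=x(1+x)+(w-x)(w+x+1)$, we also have
\begin{equation}\label{H}
H(w)=\gamma w^2+(\gamma+\beta-\alpha-1)\,w+\mathrm{const}-2\int\frac{x(1+x)}{w-x}\,\mu(dx).
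\end{equation}
Thus $H(w)\to+\infty$ as $w\to-\infty$, while $H(-1)=P(-1)=-\beta<0$. Choose $\rho>1$ with $H(-\rho)=0$, and define a positive measure $\nu$ and a number $m$ by
\begin{equation}\label{tilt}
\nu(dx)=\frac{x(1+x)}{\gamma(x+\rho)}\,\mu(dx),\qquad \gamma m=\alpha+1-\beta+\gamma(\rho-1).
\end{equation}
Subtracting from \eqref{H} its value at $-\rho$ gives
$$H(w)=\gamma\,(w+\rho)\,\bigl(w-m-2G_\nu(w)\bigr).$$
The polynomial $H^2$ vanishes to order at least two at $-\rho$, so $(w-m-2G_\nu)^2$ is a polynomial. Hence so is $G_\nu^2-(w-m)G_\nu$. At infinity it tends to $-s$, where $s=\nu(\R)>0$, and therefore it equals $-s$. By \eqref{wigner},
$$\nu(dx)=\frac1{2\pi}\sqrt{(x-x_1)(x_2-x)}\,dx\quad\text{on }[x_1,x_2]:=[m-2\sqrt s,\,m+2\sqrt s\,].$$
Here $x_1>0$, because $\supp\nu=\supp\mu$.

It remains to match the constants. We have $(w-m-2G_\nu)^2=(w-m)^2-4s$, that is,
$$H(w)^2=\gamma^2(w+\rho)^2(w-x_1)(w-x_2).$$
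Take $w=0$ and $w=-1$. As $H(0)=-(\alpha-1)$ and $H(-1)=-\beta$, we get
$$\gamma\rho=\frac{\alpha-1}{p},\qquad \gamma(\rho-1)=\frac\beta q .$$
The difference of these equalities is the first equation in \eqref{ends}, and the definition of $m$ in \eqref{tilt} is the second. Finally, \eqref{tilt} gives
$$\mu(dx)=\left(\frac{\gamma\rho}{x}-\frac{\gamma(\rho-1)}{1+x}\right)\nu(dx),$$
which is \eqref{density}.
\end{proof}

\section{Proofs of Sec.~\ref{sec4}}

\subsection{Proof of Lemma \ref{resolvent}}
\begin{proof}
Write $Q=\sum_{n\ge0}t^nQ_n$ with $Q_n=T^{-1}(\YY T^{-1})^n$, and apply \eqref{block} to the word $\YY Q_nB$. By freeness, only blocks made of letters $\YY$ contribute, so
$$\fif(\YY Q_nB)=\sum_{k=1}^{n+1}\kappa_k(\YY)\sum_{\substack{i_1,\dots,i_k\ge0\\ i_1+\dots+i_k=n+1-k}}\fif(Q_{i_1})\cdots\fif(Q_{i_{k-1}})\,\fif(Q_{i_k}B).$$
Multiply by $t^n$ and sum over $n$. Since $\|Q_n\|\le\|\YY\|^n$, the series converge absolutely for $t$ below a bound that does not depend on $B$, and
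$$\fif(\YY QB)=\sum_{k\ge1}\kappa_k(\YY)\,g^{k-1}\fif(QB)=r\,\fif(QB).$$
This is the first claimed equality, because $\Psi=t\,T^{-1/2}\,\YY Q\,T^{1/2}$ and $B$ commutes with $T$. It also gives
$$\fif(B)=\fif\bigl((T-t\YY)QB\bigr)=\fif\bigl(QB(T-tr)\bigr)=\fif\bigl(QB(\XX-w)\bigr).$$
Replacing $B$ by $(\XX-w)^{-1}B$ and using $tr=1+w$, we obtain the second equality.
\end{proof}

\section{Proofs of Sec.~\ref{sec5}}

\subsection{Proof of Theorem \ref{main}}
\begin{proof}
We keep the notation of Section~\ref{sec4}. Let $G$ be the Cauchy transform of the law of $\XX$, and put $u=\fif(\UU)$ and $h=\fif(\Psi)$. Note that $a=\fif(\YY)>0$, as $\YY$ is non-negative and non-zero.

\textbf{Step 1.} We turn the regressions into two scalar equations. Lemma~\ref{resolvent} with $B=\II$, $B=\XX$ and $B=w\XX^{-1}$ gives
\begin{gather}
h=gr=-(1+w)\,G(w),\label{h}\\
\fif(\XX\Psi)=1+w+wh,\qquad w\,\fif(\XX^{-1}\Psi)=h-(1+w)\,\fif(\XX^{-1}).\label{free}
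\end{gather}
Next, use \eqref{cond} to test $\VV$ against $C\in W^\star(\UU)$ and $\VV^{-1}$ against $(\II+\UU)C$. By traciality,
\begin{equation}\label{reg}
\fif\bigl(\XX(\II+\UU)C\bigr)=\bar\alpha\,\fif(C),\qquad \fif(\XX^{-1}C)=\bar\beta\,\fif\bigl((\II+\UU)C\bigr).
\end{equation}
In particular $\fif(\XX^{-1})=\bar\beta(1+u)$. We also have $\fif(\XX\UU)=\fif(T\UU)-u=a-u$ and $(\II+\UU)\Psi=(1+t^{-1})\Psi-\UU$. So, by \eqref{free}, the equalities \eqref{reg} for $C=\Psi$, the second one multiplied by $w$, read
\begin{align*}
(1+t^{-1})(1+w+wh)-a+u&=\bar\alpha h,\\
h-\bar\beta(1+w)(1+u)&=\bar\beta w\bigl((1+t^{-1})h-u\bigr).
\end{align*}
Since $(1+w)/t=r$, they can be written with the same left-hand side:
\begin{align}
1+u+w+(1+t^{-1})\,wh&=\bar\alpha h+a-r,\label{one}\\
1+u+w+(1+t^{-1})\,wh&=h/\bar\beta.\label{two}
\end{align}

\textbf{Step 2.} We identify $\YY$. Put $\theta=\bar\alpha-1/\bar\beta$. Subtracting \eqref{two} from \eqref{one} gives
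\begin{equation}\label{linear}
r=a+\theta h .
\end{equation}
By \eqref{h} this says that $r_\YY(g)(1-\theta g)=a$. As $t$ varies, $g=t\fif(T^{-1})+O(t^2)$ covers an interval $(0,\varepsilon)$. Hence $\kappa_k(\YY)=a\theta^{k-1}$ for all $k\ge1$. The variance $a\theta$ of $\YY$ is positive, so $\theta>0$. Therefore $\bar\alpha\bar\beta>1$, $\theta=1/\gamma$ and $\YY\sim\fP(1/\gamma,a\gamma)$.

\textbf{Step 3.} We identify $\XX$. By \eqref{h} and \eqref{linear},
$$t^{-1}h=-r\,G(w)=-a\,G(w)+\gamma^{-1}(1+w)\,G(w)^2 .$$
Insert this and $h=-(1+w)G(w)$ into \eqref{two}, and multiply by $\gamma$. Since $\gamma/\bar\beta=\bar\alpha\gamma-1$, the result is
$$w(1+w)G(w)^2-\bigl[\gamma w(1+w)+a\gamma w-(\bar\alpha\gamma-1)(1+w)\bigr]G(w)+\gamma w+\gamma(1+u)=0 .$$
This is \eqref{quad} with $\alpha=\bar\alpha\gamma=1+\gamma/\bar\beta>1$ and $\beta=a\gamma>0$. As $t$ varies, $w=-1+at+O(t^2)$ covers an interval $(-1,-1+\varepsilon')$. Proposition~\ref{kummer} now gives $\XX\sim\fK(\bar\alpha\gamma,a\gamma,\gamma)$.
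\end{proof}

\end{document}
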